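\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pcal}{\mathcal P_2}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Bop}{\mathsf B}
\DeclareMathOperator{\id}{Id}

\title{A Short Convergence Proof for the\\ Wasserstein Trust-Region Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth potential--interaction energies can be minimized by the Wasserstein trust-region method of Wan, Gao, Duan, and Sun. These authors showed that the energy never increases, that $O(\varepsilon^{-2})$ iterations in total produce a gradient norm of at most $\varepsilon$, and that the whole sequence of gradient norms tends to zero. We give a simpler, self-contained proof for the same algorithm, with the same hypotheses and the same explicit iteration bound. The proof leaves the step length in the Cauchy inequality free and makes two choices of it. The first gives the iteration bound by a single induction. The second shows that the energy minus a fixed multiple of the squared gradient norm is nonincreasing. Summing this one-step inequality replaces the classical segment and exit-time arguments, and bounds the gradient norm at every iterate. For a quadratically coercive potential, one test function then shows that weak accumulation points are stationary.
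\end{abstract}

\section{Introduction}
\label{sec:intro}

Aggregation models \cite{Topaz} and kernel methods for approximating distributions \cite{Arbel} lead to energies of the form
\begin{equation}
\label{eq:energy}
\Fcal(\rho)=\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y)
\end{equation}
on the space $\Pcal$ of probability measures on $\R^d$ with finite second moment. Wan, Gao, Duan, and Sun \cite{WGDS} proposed a trust-region method for these energies. Their main result \cite[Theorems~3.3 and~3.5]{WGDS} has three parts: monotonicity of the energy, an $O(\varepsilon^{-2})$ iteration bound that includes rejected steps, and convergence of the gradient norms to zero. This paper gives a simpler proof of that result and of its corollary on accumulation points.

The analysis in \cite{WGDS} follows the Euclidean theory. Its iteration bound comes from the standard count \cite{GST}, \cite[Section~2.3]{CGT22}, which bounds the radius from below, then the number of accepted steps, and then the number of rejected steps. This shows that the gradient norms have lower limit zero.

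There are two classical ways to pass from the lower limit to the limit. The argument of Thomas \cite{Thomas}, \cite[Theorem~6.4.6]{CGT00}, which is the one used in \cite{WGDS}, supposes that the gradient norm falls from $2\varepsilon$ to $\varepsilon$ on infinitely many segments of iterations. It reaches a contradiction by showing that the distance traveled on these segments tends to zero. The argument of Shultz, Schnabel, and Byrd \cite{SSB}, \cite[Theorem~4.6]{NW} follows the iterates until they leave a ball around a given iterate. After distinguishing large from small radii, it bounds the gradient at that iterate by the decrease still to come. The recent treatment of Rieussec and Bastin \cite[Theorem~2.4]{RB} relies on these two proofs. Curtis, Lubberts, and Robinson \cite{CLR} avoid both by making the radius proportional to the gradient norm, but this changes the algorithm.

Our starting point is the inequality from which the Cauchy decrease is normally derived. Let $F_k$, $G_k$, $p_k$, and $\Delta_k$ be the energy, gradient norm, predicted decrease, and radius at iteration $k$, and let $L$ be the smoothness constant. Then
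\[
p_k\ge tG_k-\tfrac12Lt^2\qquad\text{for every }t\le\Delta_k .
\]
The usual practice is to optimize over $t$ and retain only $p_k\ge\frac12G_k\min(G_k/L,\Delta_k)$. We keep $t$ free, which allows it to depend on the \emph{next} iterate. The simplifications are as follows.

\begin{itemize}
\item \textbf{Gradient convergence by one substitution.}
The value $t=(G_k-G_{k+1})/L$ is admissible, and it turns the right-hand side into $(G_k^2-G_{k+1}^2)/(2L)$. These terms telescope. No segments, exit times, or sums of radii are needed.

\item \textbf{Complexity by one induction.}
Another value of $t$ shows that a nonnegative quantity drops by a fixed amount at every iteration until the tolerance is met. This gives the explicit bound of \cite{WGDS} without separate counts of accepted and rejected steps.

\item \textbf{Less analysis on the space of measures.}
One Cauchy--Schwarz estimate controls the model operator, the model error, and the change of the gradient, with no differentiation under the integral sign. One test function replaces the locally uniform convergence lemma and the cutoffs used in \cite{WGDS} for accumulation points.
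\end{itemize}

The substitution in the first item is the main new step; we know of no earlier use of it. The resulting gradient bound is of the type given by the exit-time argument, and it parallels the familiar inequality $\|\nabla f\|^2\le2L(f-\inf f)$ for $L$-smooth functions. The second item condenses the standard count. Quantities that combine the objective with the radius are known from stochastic trust-region methods \cite{BCMS}. The third item uses the symmetrization and the variance identity that also appear in \cite{WGDS}. Its use of random variables is in the spirit of the Lions lift \cite{CD}; see \cite[Proposition~10]{Nylof} for a related smoothness estimate.

Section~\ref{sec:method} recalls the method, Section~\ref{sec:global} contains the convergence proof, and Section~\ref{sec:conclusion} draws conclusions. Appendix~\ref{app:cg} verifies the standard property of the subsolver that the proof uses. No result of \cite{WGDS} is assumed.

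\section{The Wasserstein trust-region method}
\label{sec:method}

\subsection{Preliminaries}

For $\rho\in\Pcal$, write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho):=L^2(\rho;\R^d)$. A field $s\in L^2(\rho)$ moves $\rho$ to the measure $R_\rho(s):=(\id+s)_\#\rho$, which again lies in $\Pcal$. The \textbf{Wasserstein gradient}, the \textbf{model operator}, and the \textbf{quadratic model} of \eqref{eq:energy} at $\rho$ are
\begin{align*}
g_\rho(x)&:=\nabla V(x)+\int\nabla W(x-y)\,d\rho(y),\\
(\Bop_\rho s)(x)&:=\nabla^2V(x)s(x)+\int\nabla^2W(x-y)\bigl(s(x)-s(y)\bigr)\,d\rho(y),\\
m_\rho(s)&:=\Fcal(\rho)+\langle g_\rho,s\rangle_\rho+\tfrac12\langle s,\Bop_\rho s\rangle_\rho .
\end{align*}
Set $G(\rho):=\|g_\rho\|_\rho$. A measure with $G(\rho)=0$ is \emph{stationary}.

\subsection{Wasserstein trust-region algorithm}
\label{sec:algorithm}

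The method \cite[Algorithm~2.1]{WGDS} has parameters $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\theta\in(0,1)$, and $\widehat\Delta\in(0,\infty]$. It starts from $\rho_0\in\Pcal$ and a finite radius $0<\Delta_0\le\widehat\Delta$. Abbreviate $F_k=\Fcal(\rho_k)$, $g_k=g_{\rho_k}$, $G_k=G(\rho_k)$, and $m_k=m_{\rho_k}$. If $G_k=0$, the method stops, and all later iterates are defined to be $\rho_k$. Otherwise iteration $k$ has three steps.
\begin{enumerate}
\item Compute $s_k$ by the truncated conjugate-gradient (CG) method of Appendix~\ref{app:cg}. Set
\[
p_k:=F_k-m_k(s_k),\qquad
\varrho_k:=\frac{F_k-\Fcal(R_{\rho_k}(s_k))}{p_k}.
\]
\item If $\varrho_k<\eta_1$, \emph{reject}: set $\rho_{k+1}=\rho_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$.
\item If $\varrho_k\ge\eta_1$, \emph{accept}: set $\rho_{k+1}=R_{\rho_k}(s_k)$. Set $\Delta_{k+1}=\min(\gamma_2\Delta_k,\widehat\Delta)$ if $\varrho_k\ge\eta_2$ and $\|s_k\|_{\rho_k}\ge\theta\Delta_k$, and $\Delta_{k+1}=\Delta_k$ otherwise.
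\end{enumerate}
The radius never exceeds $\widehat\Delta$, so an accepted iteration has $\Delta_k\le\Delta_{k+1}\le\gamma_2\Delta_k$. The CG step is feasible and is at least as good as any feasible step along the negative gradient (Proposition~\ref{prop:cg}):
\begin{equation}
\label{eq:step}
\|s_k\|_{\rho_k}\le\Delta_k,\qquad
m_k(s_k)\le m_k(-tg_k/G_k)\quad\text{for }0\le t\le\Delta_k .
\end{equation}

\section{Global convergence}
\label{sec:global}

We first derive three estimates that are uniform in the measure, and from them the Cauchy inequality with a free parameter. Each of the two theorems then follows from one choice of that parameter.

\subsection{Assumptions and preparatory estimates}

The following hypotheses are those of \cite[Assumption~3.1]{WGDS}. They are in force from now on.

\begin{assumption}[Smooth energies]
\label{ass:smooth}
The functions $V,W\in C^2(\R^d)$ are bounded below, $W$ is even, and the operator norms of their Hessians are everywhere at most $C_V$ and $C_W$, respectively.
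\end{assumption}

Put $L:=C_V+C_W$. We may assume $L>0$, since otherwise $V$ and $W$ are constant and $G_0=0$. The functions $V,W$ grow at most quadratically and their gradients are Lipschitz. Hence $\Fcal$ is finite and bounded below on $\Pcal$, the field $g_\rho$ is Lipschitz, and $g_\rho,\Bop_\rho s\in L^2(\rho)$ for all $s\in L^2(\rho)$.

\begin{proposition}[Uniform estimates]
\label{prop:estimates}
Let $\rho\in\Pcal$, $s\in L^2(\rho)$, and $\rho^+=R_\rho(s)$. Then
\begin{enumerate}
\item[\textup{(a)}] $\Bop_\rho$ is self-adjoint and $\|\Bop_\rho\|\le L$;
\item[\textup{(b)}] $\Fcal(\rho^+)-m_\rho(s)\le L\|s\|_\rho^2$;
\item[\textup{(c)}] $|G(\rho^+)-G(\rho)|\le L\|s\|_\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X,Y$ be independent with law $\rho$, and let $Z=X-Y$. For $u\in L^2(\rho)$, write $u$ for $u(X)$ inside expectations, and set $\delta u=u(X)-u(Y)$. Since $\E|\delta u|^2=2\|u\|_\rho^2-2|\E u|^2\le2\|u\|_\rho^2$, the Cauchy--Schwarz inequality gives
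\begin{equation}
\label{eq:cs}
\E\bigl[C_V|s|\,|u|+\tfrac12C_W|\delta s|\,|\delta u|\bigr]\le L\|s\|_\rho\|u\|_\rho .
\end{equation}
If a square-integrable vector $A(X,Y)$ changes sign when $X$ and $Y$ are exchanged, then $\E[u\cdot A]=\frac12\E[\delta u\cdot A]$. As $W$ is even, this applies to $\nabla^2W(Z)\delta s$ and to $\nabla W(Z+\delta s)$. With $T=\id+s$, the definitions therefore read
\begin{align}
\langle u,\Bop_\rho s\rangle_\rho
&=\E\bigl[u\cdot\nabla^2V(X)s+\tfrac12\,\delta u\cdot\nabla^2W(Z)\delta s\bigr],\label{eq:B}\\
\langle u,g_{\rho^+}\circ T\rangle_\rho
&=\E\bigl[u\cdot\nabla V(X+s)+\tfrac12\,\delta u\cdot\nabla W(Z+\delta s)\bigr],\label{eq:g}\\
\Fcal(\rho^+)
&=\E\bigl[V(X+s)+\tfrac12W(Z+\delta s)\bigr].\label{eq:F}
\end{align}

The form \eqref{eq:B} is symmetric and is bounded by \eqref{eq:cs}, which proves (a).

Apply Taylor's formula to $V$ and $W$ in \eqref{eq:F}. The linear terms add up to $\langle s,g_\rho\rangle_\rho$, by \eqref{eq:g} at zero displacement. The remainders add up to at most $\frac12L\|s\|_\rho^2$, by \eqref{eq:cs} with $u=s$. Since $-\frac12\langle s,\Bop_\rho s\rangle_\rho\le\frac12L\|s\|_\rho^2$, this proves (b).

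Finally, subtract from \eqref{eq:g} its value at zero displacement. The Lipschitz bounds on $\nabla V$ and $\nabla W$, together with \eqref{eq:cs}, give $\langle u,g_{\rho^+}\circ T-g_\rho\rangle_\rho\le L\|s\|_\rho\|u\|_\rho$ for every $u$. Thus $\|g_{\rho^+}\circ T-g_\rho\|_\rho\le L\|s\|_\rho$. This proves (c), because $\|g_{\rho^+}\circ T\|_\rho=G(\rho^+)$.
\end{proof}

At every iteration, \eqref{eq:step} and (a) give the \textbf{Cauchy inequality}
\begin{equation}
\label{eq:cauchy}
p_k\ge tG_k-\tfrac12Lt^2\qquad\text{for every }t\le\Delta_k .
\end{equation}
Indeed, they give it for $0\le t\le\Delta_k$. A small positive $t$ shows that $p_k>0$, so the inequality also holds for $t<0$. In particular, $\varrho_k$ is well defined, and an accepted iteration satisfies $F_k-F_{k+1}\ge\eta_1p_k>0$. The sequence $(F_k)$ is therefore nonincreasing, and it has a limit $F_\infty\ge\inf\Fcal>-\infty$.

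\subsection{Iteration complexity}

For $\varepsilon>0$, define
\[
K_\varepsilon:=\inf\{k:G_k\le\varepsilon\},\qquad
\overline\Delta:=\frac{(1-\eta_1)\varepsilon}{2L},\qquad
r:=\min(\Delta_0,\gamma_1\overline\Delta),\qquad
\lambda:=\frac{2\log(\gamma_2/\gamma_1)}{\eta_1\varepsilon r}.
\]

\begin{theorem}[Iteration complexity]
\label{thm:complexity}
For every $\rho_0\in\Pcal$, the energies $F_k$ are nonincreasing, and for every $\varepsilon>0$,
\begin{equation}
\label{eq:count}
K_\varepsilon\le\frac{\lambda(F_0-F_\infty)+\log(\Delta_0/r)}{\log(1/\gamma_1)} .
\end{equation}
In particular, $K_\varepsilon=O(\varepsilon^{-2})$ as $\varepsilon\to0$, and $\liminf_kG_k=0$.
\end{theorem}

\begin{proof}
Monotonicity was shown above. Set $\Phi_k:=\lambda(F_k-F_\infty)+\log(\Delta_k/r)$. We claim that if $G_k>\varepsilon$ and $\Delta_k\ge r$, then
\[
\Delta_{k+1}\ge r\qquad\text{and}\qquad\Phi_{k+1}\le\Phi_k-\log(1/\gamma_1).
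\]
Choose $t=\min(\Delta_k,\overline\Delta)$ in \eqref{eq:cauchy}. Since $r\le t\le\varepsilon/L$, we obtain $p_k\ge\varepsilon t/2\ge\varepsilon r/2$.

If the step is accepted, then $\Delta_k\le\Delta_{k+1}\le\gamma_2\Delta_k$ and $\lambda(F_k-F_{k+1})\ge\lambda\eta_1p_k\ge\log(\gamma_2/\gamma_1)$, which gives the claim. If it is rejected, then $\Phi_k$ drops by exactly $\log(1/\gamma_1)$, and Proposition~\ref{prop:estimates}(b) gives
\[
L\Delta_k^2\ge\Fcal(R_{\rho_k}(s_k))-m_k(s_k)>(1-\eta_1)p_k\ge L\overline\Delta\,t\ge Lt^2 .
\]
Thus $\Delta_k>t$, which forces $t=\overline\Delta$ and $\Delta_{k+1}>\gamma_1\overline\Delta\ge r$. The claim follows.

Since $\Delta_0\ge r$, induction gives $0\le\Phi_n\le\Phi_0-n\log(1/\gamma_1)$ for every integer $0\le n\le K_\varepsilon$. This is \eqref{eq:count}. For small $\varepsilon$, the number $r$ is proportional to $\varepsilon$, so the bound is $O(\varepsilon^{-2})$. Finally, $\inf_kG_k=0$, and $G_k$ stays at zero if it ever vanishes. Hence $\liminf_kG_k=0$.
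\end{proof}

\begin{remark}[Constants and empirical measures]
When $r=\gamma_1\overline\Delta$, replacing $F_\infty$ by $\inf\Fcal$ in \eqref{eq:count} gives exactly the bound \cite[(3.8)]{WGDS}. The initial measure enters only through $F_0-F_\infty$. If $\rho_0$ is an empirical measure of $N$ particles, so is every iterate, and $F_\infty$ is at least the infimum of the $N$-particle energy. The bound is thus uniform in $N$ whenever the initial energy gaps are.
\end{remark}

\subsection{Convergence of the gradient norms}

The second choice of $t$ shows that any drop in $G_k^2$ costs a proportional amount of energy.

\begin{theorem}[Gradient convergence]
\label{thm:limit}
For every $\rho_0\in\Pcal$ and every $k$,
\begin{equation}
\label{eq:tail}
G_k^2\le\frac{2L}{\eta_1}(F_k-F_\infty).
\end{equation}
In particular, $G_k\to0$.
\end{theorem}

\begin{proof}
At an accepted iteration, Proposition~\ref{prop:estimates}(c) shows that $t=(G_k-G_{k+1})/L$ is at most $\Delta_k$. With this $t$, inequality \eqref{eq:cauchy} gives
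\begin{equation}
\label{eq:onestep}
F_k-F_{k+1}\ge\eta_1t\bigl(G_k-\tfrac12Lt\bigr)=\frac{\eta_1}{2L}\bigl(G_k^2-G_{k+1}^2\bigr).
\end{equation}
At every other index $\rho_{k+1}=\rho_k$, and \eqref{eq:onestep} holds with all terms zero. Summation yields $G_k^2\le G_n^2+\frac{2L}{\eta_1}(F_k-F_\infty)$ for all $n\ge k$. By Theorem~\ref{thm:complexity}, $\liminf_nG_n=0$, and \eqref{eq:tail} follows.
\end{proof}

For accumulation points we use two textbook facts about weak convergence of probability measures on Euclidean space. First, $\mu_j\rightharpoonup\mu$ implies $\mu_j\otimes\mu_j\rightharpoonup\mu\otimes\mu$ \cite[Theorem~2.8]{Bill}. Second, if $\mu_j\rightharpoonup\mu$ and the $\mu_j$ have uniformly bounded second moments, then $\mu$ has finite second moment, and $\int h\,d\mu_j\to\int h\,d\mu$ for every continuous $h$ of at most linear growth \cite[Lemma~5.1.7]{AGS}.

\begin{corollary}[Stationarity of accumulation points]
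\label{cor:accum}
If also $V(x)\ge c_0|x|^2-c_1$ with $c_0>0$, then the sequence $(\rho_k)$ is tight and each of its weak accumulation points is stationary.
\end{corollary}

\begin{proof}
From $F_k\le F_0$ we get $c_0\int|x|^2\,d\rho_k\le F_0+c_1-\frac12\inf W$, which implies tightness. Let $\rho_{k_j}\rightharpoonup\mu$, so that $\mu\in\Pcal$. The field $\xi=g_\mu/(1+|g_\mu|)$ is continuous and satisfies $|\xi|\le1$. Hence $h(x,y)=\xi(x)\cdot(\nabla V(x)+\nabla W(x-y))$ is continuous and has at most linear growth. The two facts above and Theorem~\ref{thm:limit} give
\[
\int\frac{|g_\mu|^2}{1+|g_\mu|}\,d\mu
=\iint h\,d\mu\,d\mu
=\lim_j\iint h\,d\rho_{k_j}\,d\rho_{k_j}
=\lim_j\langle\xi,g_{k_j}\rangle_{\rho_{k_j}}
\le\lim_jG_{k_j}=0 .
\]
Thus $g_\mu=0$ $\mu$-almost everywhere.
\end{proof}

\subsection{Variants}

The steps enter the preceding proofs only through \eqref{eq:step}. We record two related observations.

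\begin{remark}[Steps in the tangent space]
Let $T_\rho$ be the closure of $\{\nabla\phi:\phi\in C_c^\infty(\R^d)\}$ in $L^2(\rho)$, with orthogonal projection $P_\rho$. The variant in \cite[Corollary~3.7]{WGDS} runs CG in $T_\rho$ with the operator $P_\rho\Bop_\rho|_{T_\rho}$.

As observed there, $g_\rho\in T_\rho$. Indeed, $g_\rho=\nabla U$ for a function $U=V+W*\rho$ of at most quadratic growth. If $\chi\in C_c^\infty$ equals one near the origin, the fields $\nabla(\chi(\cdot/n)U)$ converge pointwise to $g_\rho$ and are dominated by a multiple of $1+|x|$. Each of them lies in $T_\rho$ by mollification.

The projected operator is self-adjoint and defines the same model $m_\rho$ on $T_\rho$. Proposition~\ref{prop:cg} therefore gives \eqref{eq:step}, and all the results above hold for this variant.
\end{remark}

\begin{remark}[Fractional Cauchy decrease]
The classical convergence proofs assume only $p_k\ge c\,G_k\min(G_k/L,\Delta_k)$ for some $c>0$. This also suffices for the substitution in Theorem~\ref{thm:limit}. For $t\le\Delta_k$ we have $tG_k-\frac12Lt^2\le G_k\min(G_k/L,\Delta_k)$, so \eqref{eq:onestep} holds with $c\eta_1$ in place of $\eta_1$.
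\end{remark}

\section{Conclusions}
\label{sec:conclusion}

The convergence theory of the Wasserstein trust-region method follows from the bilinear estimate \eqref{eq:cs} and two evaluations of the Cauchy inequality \eqref{eq:cauchy}. The proof keeps the iteration bound of \cite{WGDS} and adds the estimate \eqref{eq:tail} for every iterate. The constant in that estimate is optimal up to the factor $1/\eta_1$: for $V(x)=\frac12L|x|^2$ and $W=0$, one has $G_k^2=2LF_k$ and $F_\infty=0$. The one-step inequality \eqref{eq:onestep} uses neither the radius-update rule nor any structure of $\Pcal$ beyond Proposition~\ref{prop:estimates}. It therefore also replaces the segment and exit-time arguments for objectives with Lipschitz gradient on a Hilbert space, when the model operators are uniformly bounded.

\appendix
\section{The Steihaug--Toint truncated-CG subsolver}
\label{app:cg}

We recall the subsolver of \cite[Algorithm~B.1]{WGDS} and the classical proof of \eqref{eq:step} \cite{Steihaug,CGT00}. Let $B$ be a bounded self-adjoint operator on a real Hilbert space, let $g\ne0$, and set $q(s)=\langle g,s\rangle+\frac12\langle s,Bs\rangle$. Fix a radius $\Delta>0$, a tolerance $\omega\in[0,1)$, and an iteration limit $J\ge1$. Start from $z_0=0$, $v_0=g$, and $w_0=-g$, and repeat the following for $j=0,1,\ldots$
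\begin{enumerate}
\item Let $\kappa_j=\langle w_j,Bw_j\rangle$. Set $a_j=\|v_j\|^2/\kappa_j$ if $\kappa_j>0$, and $a_j=\infty$ otherwise.
\item Let $\tau_j>0$ solve $\|z_j+\tau_jw_j\|=\Delta$. If $\tau_j\le a_j$, return $z_j+\tau_jw_j$.
\item Set $z_{j+1}=z_j+a_jw_j$ and $v_{j+1}=v_j+a_jBw_j$. If $\|v_{j+1}\|\le\omega\|g\|$ or $j+1=J$, return $z_{j+1}$.
\item Set $w_{j+1}=-v_{j+1}+(\|v_{j+1}\|^2/\|v_j\|^2)\,w_j$.
\end{enumerate}
Section~\ref{sec:algorithm} applies this procedure in $L^2(\rho_k)$ with $g=g_k$, $B=\Bop_{\rho_k}$, and $\Delta=\Delta_k$.

\begin{proposition}[Comparison with gradient steps]
\label{prop:cg}
The returned point $s$ satisfies $\|s\|\le\Delta$ and $q(s)\le q(-tg/\|g\|)$ for $0\le t\le\Delta$.
\end{proposition}

\begin{proof}
At the start of each pass, $\|z_j\|<\Delta$, $v_j=g+Bz_j\ne0$, and $\langle v_j,w_j\rangle=-\|v_j\|^2$. This follows by induction, where the last identity uses $\langle v_{j+1},w_j\rangle=-\|v_j\|^2+a_j\kappa_j=0$. Consequently $\tau_j$ is well defined, and
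\[
q(z_j+\tau w_j)=q(z_j)-\tau\|v_j\|^2+\tfrac12\kappa_j\tau^2 .
\]
The minimizer over $0\le\tau\le\tau_j$ is $\min(a_j,\tau_j)$, which is the step length taken. So each pass minimizes $q$ on the feasible part of a ray from the current point. The first ray is the negative-gradient ray, and later passes cannot increase $q$.
\end{proof}

\end{document}
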